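\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wto}{\rightsquigarrow}

\title[The last error of an estimator functional]{On the last error of an estimator functional: \\ a first-entrance proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $N_\eps$ be the last sample size at which a Hadamard-differentiable functional of the empirical distribution, or an estimator close to one, misses its target by more than $\eps$. Gr\o nneberg and Hjort found the limit law of $\eps^2N_\eps$ by lifting the functional to a space of paths and applying an invariance principle on an infinite time interval. We prove their theorem using weak convergence at only finitely many sample sizes at a time. A single first-entrance argument on a geometric grid accounts for all the other sample sizes. No tightness in the time variable is needed, and the underlying Donsker class need not be bounded.
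\end{abstract}

\maketitle

\section{Introduction and summary}

Let $X_1,X_2,\ldots$ be independent observations from a distribution $P$, and let
\[
P_n=\frac1n\sum_{i=1}^n\delta_{X_i}
\]
be the empirical distribution. Integration against a class $\cF$ of functions turns $P_n$ and $P$ into points of $l^\infty(\cF)$. Many estimators have the form $\phi(P_n)$ for a smooth map $\phi$ into some $l^\infty(\cE)$. For such an estimator, strong consistency says that
\begin{equation}\label{eq:N}
N_\eps=\sup\{n:\|\phi(P_n)-\phi(P)\|_\cE>\eps\},\qquad \sup\emptyset=0,
\end{equation}
is finite for every $\eps>0$. To find out how large it is, define for real $m>0$
\[
T_m=\sqrt m\,\sup_{n\ge m}\|\phi(P_n)-\phi(P)\|_\cE .
\]
For every $y>0$ we have the exact identity
\begin{equation}\label{eq:dual}
\{\eps^2N_\eps\ge y\}=\{T_m>\sqrt y\},\qquad m=y/\eps^2,
\end{equation}
since both sides say that an error larger than $\eps$ occurs at some $n\ge m$. The problem is therefore to find the limit law of $T_m$.

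For averages this goes back to \citet{robbins68} and \citet{muller68}, and \citet{stute83} treated $M$-estimators of location. \citet{hjort92}, from whom we take eq.~\eqref{eq:dual}, covered asymptotically linear Euclidean estimators and the classical empirical distribution function. They combined an invariance principle on bounded time intervals with a separate tail inequality, a method that \citet{hjort26} carries over to stable laws. The general result is Theorem 1 of \citet{gronneberg11}: if $\cF$ is a bounded Donsker class and $\phi$ has Hadamard derivative $\dot\phi$ at $P$, then $\eps^2N_\eps$ converges weakly to $\sup_{0<s\le1}\|\dot\phi\Z_s\|_\cE^2$, where $\Z$ is a Kiefer--M\"uller process.

Their proof starts from the sequential Donsker theorem and its extension to $l^\infty([1,\infty)\times\cF)$. It lifts $\phi$ to that space, proves a delta method for the lifted map with the help of a measurability theorem of \citet{talagrand87}, and inverts time in the limit. A second invariance principle, for sums of Brownian bridges, gives the covariance. \citet{volgushev14} provide a general sequential delta method, which likewise takes convergence of the whole sequential process as its input.

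The present proof has none of these steps. It rests on the following observation. Suppose that $\sqrt m(P_n-P)$ lies, for some $n\ge m$, in the set where $\phi$ makes a large error. The observations that follow the first such $n$ are independent of the past, so with high probability the sequence is still near that set at the next point of a fine geometric grid. By Markov's inequality only finitely many grid points matter, and at those the Donsker property applies directly. We never have to show that the oscillations between grid points are simultaneously small.

The ingredients are classical. Splitting at a first entrance is the device behind Ottaviani's inequality and the lemma for events of \citet{loeve77}. Geometric blocks are familiar from the law of the iterated logarithm and appear in the tail bounds of \citet{hjort92}. Our sets $C_\delta$ are enlargements of those used to prove the extended continuous mapping theorem \citep[Theorem 1.11.1]{vaart96}. Our contribution is to combine these so that process convergence becomes unnecessary.

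Section \ref{sec:limit} contains the proof, and Section \ref{sec:conf} records its consequence for confidence sets.

\section{Limit Theorems}\label{sec:limit}

The assumptions are those of \citet{gronneberg11}, except that we omit their condition $\sup_x\sup_{f}|f(x)-Pf|<\infty$.
\begin{enumerate}
\item (\emph{Sampling}) The $X_i$ are iid with law $P$, realized as usual as coordinates of a product space with probability $\pr$. The functions in $\cF$ are measurable and square-integrable.
\item (\emph{Donsker property}) The process $\G_n=\sqrt n(P_n-P)$ converges weakly in $\D=l^\infty(\cF)$ to a tight $P$-Brownian bridge $W^\circ$.
\item (\emph{Differentiability}) The map $\phi:\D_\phi\subseteq\D\to l^\infty(\cE)$ is Hadamard-differentiable at $P$ tangentially to $\D_0\subseteq\D$. That is, for a continuous linear $\dot\phi:\D_0\to l^\infty(\cE)$,
\begin{equation}\label{eq:had}
\frac{\phi(P+t_ih_i)-\phi(P)}{t_i}\to\dot\phi h
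\end{equation}
whenever $t_i\to0$, $h_i\to h\in\D_0$ and $P+t_ih_i\in\D_\phi$.
\end{enumerate}
The Kiefer--M\"uller process $(\Z_s)_{0\le s\le1}$ is the Brownian motion generated by $W^\circ$. It is centred Gaussian with
\[
\Cov\bigl(\Z_s(f),\Z_t(g)\bigr)=(s\wedge t)(Pfg-Pf\,Pg),
\]
and $s\mapsto\Z_s$ is a continuous path, started at $0$, in a separable subspace of $\D$. As in the original theorem, $\phi(P_n)$ and $\dot\phi\Z_s$ are understood to be defined: $P_n\in\D_\phi$, and the law of $\Z$ is concentrated on paths in $\D_0$. Thus
\[
\Gamma=\{\Z_s:0\le s\le1\}
\]
is almost surely a compact subset of $\D_0$ containing $0$, and
\[
T=\max_{z\in\Gamma}\|\dot\phi z\|_\cE=\|\dot\phi\Z_s\|_{(0,1]\times\cE}
\]
is a finite random variable.

We write $\pr^*$ and $\pr_*$ for outer and inner probability, and $\wto$ for weak convergence in the sense of Hoffmann-J\o rgensen. We use the following facts, with references to \citet{vaart96}. None of them concerns sequential processes.
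\begin{itemize}
\item[(a)] A real map $V$ or an event $A$ has an almost surely minimal measurable cover $V^*$ or $A^*$, and $\pr(A^*)=\pr^*(A)$. If $V$ or $A$ depends on only some of the coordinates, its cover can be computed on those coordinates (Section 1.2).
\item[(b)] For a Donsker class, $c:=\sup_n\E\|\G_n\|_\cF^*$ is finite (Lemmas 2.3.9 and 2.3.11; see also Remark \ref{rem:c}).
\item[(c)] A finite vector of asymptotically tight maps into $\D$ converges weakly to a given tight limit if its finite-dimensional marginals converge to those of that limit (Lemma 1.4.3 and Theorem 1.5.4).
\item[(d)] Let $\psi$ be a map between normed spaces, Hadamard-differentiable at $\vartheta$ tangentially to a set in which the separable variable $Y$ takes its values. If $\sqrt m(Y_m-\vartheta)\wto Y$ with $Y_m$ in the domain of $\psi$, then $\sqrt m(\psi(Y_m)-\psi(\vartheta))\wto\dot\psi Y$ (Theorem 3.9.4).
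\end{itemize}
We also use the portmanteau theorem. In its distribution-function form, maps $V_m$ into $[0,\infty]$ converge weakly to a finite random variable $V\ge0$ if and only if, for all $x>0$,
\begin{equation}\label{eq:port}
\begin{split}
\liminf_m\pr_*(V_m>x)&\ge\pr(V>x),\\
\limsup_m\pr^*(V_m>x)&\le\pr(V\ge x).
\end{split}
\end{equation}
The events $\{V_m\ge x\}$ may be used equally well on the left.

\begin{lemma}\label{lem:main}
Under assumptions 1--3, $T_m\wto T$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Write $H_n=\sqrt m(P_n-P)$, suppressing $m$. Fix $s_0,\ldots,s_J\in(0,1]$ and put $n_j=\lceil m/s_j\rceil$. Then
\begin{equation}\label{eq:fidi}
(H_{n_0},\ldots,H_{n_J})\wto(\Z_{s_0},\ldots,\Z_{s_J})\quad\text{in }\D^{J+1}.
\end{equation}
This follows from (c). Each $H_{n_j}=\sqrt{m/n_j}\,\G_{n_j}$ is asymptotically tight. The marginals are asymptotically normal by the multivariate central limit theorem, applied to the independent blocks of observations cut out by the $n_j$. Their covariances are
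\[
\Cov\bigl(H_{n_i}(f),H_{n_j}(g)\bigr)=\frac{m}{n_i\vee n_j}(Pfg-Pf\,Pg),
\]
and $m/(n_i\vee n_j)\to s_i\wedge s_j$. We now fix $x>0$ and verify eq.~\eqref{eq:port}.

\smallskip
\emph{The lower bound.} As $n_j\ge m$, fact (d) for the map $(\phi,\ldots,\phi)$ gives
\[
T_m\ge\max_{j\le J}\sqrt m\,\|\phi(P_{n_j})-\phi(P)\|_\cE\wto\max_{j\le J}\|\dot\phi\Z_{s_j}\|_\cE .
\]
Letting $\{s_0,\ldots,s_J\}$ increase to a dense subset of $(0,1]$, we obtain $\liminf_m\pr_*(T_m>x)\ge\pr(T>x)$.

\smallskip
\emph{The upper bound.} We have $T_m>x$ exactly when $H_n$ belongs, for some $n\ge m$, to
\[
K_m=\bigl\{h:\ P+h/\sqrt m\in\D_\phi,\ \ \sqrt m\,\|\phi(P+h/\sqrt m)-\phi(P)\|_\cE>x\bigr\}.
\]
For $0<\delta<1$, let $C_\delta$ be the closure in $\D$ of
\[
\Bigl\{ah+u:\ h\in\bigcup_{m\ge1/\delta}K_m,\ \ 1-\delta\le a\le1,\ \ \|u\|_\cF\le\delta\Bigr\}.
\]
These sets decrease as $\delta\downarrow0$. A point $z$ lying in all of them is a limit of points $a_ih_i+u_i$ with $a_i\to1$, $u_i\to0$, $h_i\in K_{m_i}$ and $m_i\to\infty$. Then $h_i\to z$, so eq.~\eqref{eq:had} with $t_i=m_i^{-1/2}$ yields
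\begin{equation}\label{eq:cap}
\|\dot\phi z\|_\cE\ge x\qquad\text{for all }z\in\D_0\cap\bigcap_\delta C_\delta .
\end{equation}
In particular $0\notin C_\delta$ for all small $\delta$. Fix such a $\delta$ with $c\delta<1$, and choose $r>0$ such that $\|h\|_\cF\ge r$ on $C_\delta$.

Put $q=1-\delta^4$, take the grid $n_j=\lceil m/q^j\rceil$ for $j\ge0$, and let
\[
G_m=\{H_{n_j}\in C_\delta\text{ for some }j\ge0\}.
\]
By (b) and Markov's inequality, $\pr^*(H_{n_j}\in C_\delta)\le cq^{j/2}/r$. Use this bound for $j>J$. For $j\le J$, use eq.~\eqref{eq:fidi} with $s_j=q^j$ and the portmanteau theorem for closed sets. Since $\sum_{j>J}q^{j/2}\to0$ as $J\to\infty$, the result is
\begin{equation}\label{eq:grid}
\limsup_m\pr^*(G_m)\le\pr(\Gamma\cap C_\delta\ne\emptyset).
\end{equation}

The first-entrance argument shows that the grid suffices:
\begin{equation}\label{eq:key}
(1-c\delta)\,\pr^*(T_m>x)\le\pr^*(G_m)\qquad\text{for }m\ge1/\delta.
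\end{equation}
To prove this, take an integer $n\ge m$, let $j$ be the least index with $n_j\ge n$, and write $b=n_j$. Then $q\le n/b\le1$, because either $j=0$ and $b=n$, or $n\ge n_{j-1}+1\ge q(m/q^j+1)\ge qb$. We have
\[
H_b=\frac nb\,H_n+U_n,\qquad U_n=\frac{\sqrt m}{b}\sum_{i=n+1}^b(\delta_{X_i}-P),
\]
and (b) gives
\[
\E\|U_n\|_\cF^*\le\frac{c\sqrt{m(b-n)}}{b}\le c\sqrt{1-q}=c\delta^2 .
\]
Hence $B_n=\{\|U_n\|_\cF^*\le\delta\}$ has probability at least $1-c\delta$. By (a), it is independent of $X_1,\ldots,X_n$.

Let $A_n=\{H_n\in K_m\}$. On $A_n\cap B_n$ we have $H_b\in C_\delta$, since $q\ge1-\delta$. So the measurable set $G_m^*\cup B_n^c$ contains $A_n$, and therefore contains $A_n^*$ up to a null set. The first-entrance events
\[
F_n=A_n^*\setminus\bigcup_{m\le k<n}A_k^*,\qquad n\ge m,
\]
are disjoint and cover $\{T_m>x\}$, and $F_n$ depends only on $X_1,\ldots,X_n$. Consequently
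\begin{align*}
\pr^*(G_m)\ge\sum_{n\ge m}\pr(F_n\cap B_n)&=\sum_{n\ge m}\pr(F_n)\,\pr(B_n)\\
&\ge(1-c\delta)\,\pr^*(T_m>x),
\end{align*}
which is eq.~\eqref{eq:key}.

Equations \eqref{eq:grid} and \eqref{eq:key} together give
\[
\limsup_m\pr^*(T_m>x)\le\frac{\pr(\Gamma\cap C_\delta\ne\emptyset)}{1-c\delta}.
\]
Let $\delta\downarrow0$. If the compact set $\Gamma$ meets each of the decreasing closed sets $C_\delta$, it meets their intersection, and then $T\ge x$ by eq.~\eqref{eq:cap}. The limit of the right-hand side is thus at most $\pr(T\ge x)$.
\end{proof}

\begin{theorem}[Gr\o nneberg and Hjort]\label{thm:main}
Suppose that assumptions 1--3 hold.
\begin{enumerate}
\item The variable $N_\eps$ of eq.~\eqref{eq:N} satisfies
\begin{equation}\label{eq:main}
\eps^2N_\eps\wto\|\dot\phi\Z_s\|^2_{(0,1]\times\cE}\qquad\text{as }\eps\to0^+ .
\end{equation}
\item Let $\hat\theta_n=\phi(P_n)+R_n$ converge outer almost surely to $\theta$, and suppose that $\sqrt m\sup_{n\ge m}\|R_n\|_\cE\to0$ in outer probability. Then eq.~\eqref{eq:main} also holds for $N_\eps=\sup\{n:\|\hat\theta_n-\theta\|_\cE>\eps\}$.
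\end{enumerate}
The process $\dot\phi\Z_s(e)$ is Gaussian with mean zero. When $\D_0$ is a linear space, its covariance is
\begin{equation}\label{eq:cov}
\E\,\dot\phi\Z_{s}(e_1)\,\dot\phi\Z_{t}(e_2)=(s\wedge t)\,\E\,\dot\phi W^\circ(e_1)\,\dot\phi W^\circ(e_2).
\end{equation}
\end{theorem}

\begin{proof}
By eq.~\eqref{eq:dual}, the inequalities \eqref{eq:port} for $T_m$ and $T$ at $x=\sqrt y$ are the corresponding inequalities for $\eps^2N_\eps$ and $T^2$ at $y$. So Lemma \ref{lem:main} proves the first part.

For the second, put $\hat T_m=\sqrt m\sup_{n\ge m}\|\hat\theta_n-\phi(P)\|_\cE$. Each of $T_m$ and $\hat T_m$ is at most the other plus $\sqrt m\sup_{n\ge m}\|R_n\|_\cE$, so $\hat T_m\wto T$ by Slutsky's lemma. In particular $\hat\theta_n\to\phi(P)$ in outer probability, which forces $\theta=\phi(P)$. Now eq.~\eqref{eq:dual} holds with $\hat T_m$ in place of $T_m$, and we conclude as before.

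Gaussianity follows from the classical characterization by rotation invariance. If $\Z'$ is an independent copy of $\Z$ and $a^2+b^2=1$, then $a\Z+b\Z'$ has the law of $\Z$. By linearity, $a\dot\phi\Z+b\dot\phi\Z'$ has the law of $\dot\phi\Z$. The characteristic function $\chi$ of any finite linear combination of the variables $\dot\phi\Z_s(e)$ therefore satisfies $\chi(u)\chi(v)=\chi(\sqrt{u^2+v^2})$ for all real $u,v$. Thus $\chi$ is even and $w\mapsto\chi(\sqrt w)$ solves Cauchy's exponential equation, so $\chi(u)=e^{-\sigma^2u^2/2}$ for some $\sigma\ge0$.

Finally, let $\D_0$ be linear and $s\le t$. In the sum $\dot\phi\Z_t=\dot\phi\Z_s+\dot\phi(\Z_t-\Z_s)$, the last term is centred and independent of $\Z_s$. The left-hand side of eq.~\eqref{eq:cov} therefore equals $\E\,\dot\phi\Z_s(e_1)\,\dot\phi\Z_s(e_2)$. This equals the right-hand side because $\Z_s$ has the law of $\sqrt s\,W^\circ$.
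\end{proof}

\begin{remark}\label{rem:c}
For the bounded classes of the original theorem, fact (b) has a very short proof. If $|f(x)-Pf|\le M$ for all $x$ and $f$, replacing one observation by an independent copy changes $\|\G_n\|_\cF^*$ by at most $2M/\sqrt n$ almost surely. The Efron--Stein inequality bounds its variance by $2M^2$, and a tight sequence with bounded variances has bounded means.
\end{remark}

\begin{remark}
Finiteness of $N_\eps$ was not assumed in the proof. It follows from the lemma, since $\pr^*(N_\eps=\infty)\le\pr^*(T_m>\eps\sqrt m)\to0$ as $m\to\infty$. No theorem on the measurability of the event $\{P_n\to P\}$ is required.
\end{remark}

\begin{remark}
\citet{gronneberg11} note that the two limit statements remain true for a nonlinear derivative. The present proof covers that case. Our upper bound uses eq.~\eqref{eq:had} only for positive $t_i$, and the value $\dot\phi0=0$ follows from eq.~\eqref{eq:had} itself. Fact (d) also holds for directional Hadamard derivatives \citep{shapiro91}.
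\end{remark}

\section{Sequential confidence sets}\label{sec:conf}

Choose $\lambda>0$ with $\pr(T^2\ge\lambda)\le\alpha$. Applying Theorem \ref{thm:main} to the event $\{\eps^2N_\eps<\lambda\}$ gives
\[
\liminf_{\eps\to0^+}\ \pr_*\bigl(\|\hat\theta_n-\theta\|_\cE\le\eps\text{ for all }n\ge\lambda/\eps^2\bigr)\ge1-\alpha .
\]
This is the coverage guarantee for the fixed-width regions of \citet{gronneberg11}, now also for unbounded Donsker classes. It depends only on the upper bound in Lemma \ref{lem:main}, and so does not use even the ordinary delta method.

\end{document}
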